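\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}

\newcommand{\slto}{\xrightarrow{SLOCC}}
\newcommand{\degto}{\trianglerighteq}
\DeclareMathOperator{\GHZ}{GHZ}
\DeclareMathOperator{\EPR}{EPR}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Res}{Res}
\newcommand{\ket}[1]{\left|#1\right\rangle}

\title{Distilling an arbitrary state alongside EPR pairs\\ from Greenberger-Horne-Zeilinger shares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two parties in a connected network of Greenberger-Horne-Zeilinger (GHZ) states can distill EPR pairs by asymptotic SLOCC at the rate of the minimum cut between them. We ask how many pairs are lost if the network must also deliver a prescribed pure state. As the number of uses of the network per copy of that state tends to infinity, we show that the loss tends to the largest log-rank of the state across one of these minimum cuts. This holds for every state and any number of parties, and generalizes a theorem of Lotti and Romani on rectangular matrix multiplication. The same statement for distilling GHZ states would imply that the exponent of matrix multiplication is two.
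\end{abstract}

\section{Introduction}\label{sec:intro}

Asymptotic transformations of pure states by stochastic local operations and classical communication (SLOCC) are asymptotic restrictions of tensors, so their rates are exponents in the sense of algebraic complexity \cite{CDS}. Vrana and Christandl \cite{VC} computed two such rates for the state $\GHZ^H$ that has a two-level GHZ state on each edge of a hypergraph $H$. GHZ states of all the parties can be distilled at the rate of the minimum cut of $H$. Einstein-Podolsky-Rosen (EPR) pairs between two parties $A$ and $B$ can be distilled at the rate of the minimum cut separating $A$ from $B$. In both cases the only obstruction is that bipartite ranks cannot increase. (Without postselection the GHZ rate is smaller in general \cite{Sun}.)

We study whether this remains so when a further state is demanded at the same time. A formula in terms of bipartite ranks cannot be expected for all rates and targets. The GHZ cost of a triangle of EPR pairs is the matrix multiplication exponent $\omega\le 9/4$ \cite{OAI}, while its bipartite log-ranks are $2$. According to the recent preprint \cite{Anand}, a pentagon costs exactly $49/12$, while its largest bipartite log-rank is $4$. We will show that all such gaps vanish to first order when the main demand is for EPR pairs between two parties. Throughout, tensors are complex and finite-dimensional, states are unnormalized, and logarithms are to base two.

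\begin{defn}
For tensors $\psi,\phi$ shared by the parties $[k]=\{1,\ldots,k\}$, we write $\psi\slto\phi$ if $(M_1\otimes\cdots\otimes M_k)\psi=\phi$ for some linear maps $M_j$. We write $\psi\degto\phi$ (degeneration) if the left hand side equals $\phi+O(\epsilon)$ for maps $M_j$ that are Laurent polynomials in $\epsilon$.

Fix two distinct parties $A,B$. For nonzero $\psi,\phi$, let $E(\psi;\phi)$ be the supremum of the numbers $R\ge0$ such that
\begin{equation}
\psi^{\otimes(n+o(n))}\slto\phi^{\otimes n}\otimes\EPR_{AB}^{\otimes\lfloor Rn\rfloor}
\end{equation}
as $n\to\infty$, or $-\infty$ if there is no such $R$.
\end{defn}

One instance is classical. Let $k=3$, let $\psi$ consist of $t$ GHZ states, and let $\phi$ be the triangle. The target is then a rectangular matrix multiplication tensor. The theorem of Lotti and Romani \cite{LR} that $\omega(1,1,x)-x\to1$ says that $E(\psi;\phi)=t-2-o(1)$ as $t\to\infty$. Alman, Li and Pratt \cite{ALP} recently determined, for three parties, the points of Strassen's asymptotic spectrum that govern this limit. They also consider tensors of higher order, but there the corresponding spectral points were left undetermined. A new feature appears from four parties on: the cuts between $A$ and $B$ can cross each other.

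\begin{defn}
Let $W=[k]\setminus\{A,B\}$. For $S\subseteq W$, the cut $S$ is the bipartition of $[k]$ into $S\cup\{B\}$ and its complement. We write $r_S(\phi)$ for the rank of $\phi$ across this cut. For a hypergraph $H$ on $[k]$, with parallel edges allowed, $c_H(S)$ is the number of edges meeting both sides, so that $r_S(\GHZ^H)=2^{c_H(S)}$.
\end{defn}

Our main result is the following.

\begin{thm}\label{thm:main}
Let $H$ be a connected hypergraph on $[k]$, let $\lambda=\min_S c_H(S)$, and let $\mathcal M$ be the set of cuts attaining this minimum. Let $K$ be any hypergraph on $[k]$, possibly without edges, and put $\psi_t=(\GHZ^H)^{\otimes t}\otimes\GHZ^K$. Then for every nonzero tensor $\phi$,
\begin{equation}\label{eq:main}
\lim_{t\to\infty}\big(E(\psi_t;\phi)-t\lambda\big)=\min_{S\in\mathcal M}\big(c_K(S)-\log r_S(\phi)\big).
\end{equation}
\end{thm}

If $K$ has no edges, one copy of $\phi$ therefore costs $\max_{S\in\mathcal M}\log r_S(\phi)$ EPR pairs in the limit. To our knowledge this is new for $k\ge4$, even when $H$ is a single edge.

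The right hand side of \eqref{eq:main} is an upper bound for every $t$. Indeed, comparing ranks across a cut $S\in\mathcal M$ shows that an achievable $R$ satisfies $R+\log r_S(\phi)\le t\lambda+c_K(S)$. For the converse we show, in Theorem~\ref{thm:face}, that a spectral point with the value $2$ on $\EPR_{AB}$ is bounded by a weighted geometric mean of the ranks $r_S$, with equality on all the states $\GHZ^K$.

\section{Proof of main result}\label{sec:proof}

Let $\GHZ^U_r$ be the $r$-level GHZ state of the parties in $U\subseteq[k]$, where the other parties hold one-dimensional spaces. We abbreviate $\GHZ_r=\GHZ_r^{[k]}$ and $I_r=\GHZ_r^{\{A,B\}}$.

A \emph{spectral point} is a map $F$ from $k$-party tensors to $[0,\infty)$ that is monotone under SLOCC, multiplicative under tensor products and additive under direct sums, with $F(\GHZ_r)=r$. We use Strassen's theorem \cite{Strassen} (see \cite{CVZ} for arbitrary $k$). The spectral points form a compact set under pointwise convergence, and $F(\psi)\ge F(\phi)$ holds for all of them if and only if
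\begin{equation}\label{eq:strassen}
\GHZ_{N_n}\otimes\psi^{\otimes n}\slto\phi^{\otimes n}\quad\text{for some }N_n=2^{o(n)}.
\end{equation}
Spectral points are also monotone under degeneration \cite{Bini,Strassen}, and $F(\phi)\ge1$ for $\phi\neq0$.

Given $F$, put $\delta(U)=\log F(\GHZ^U_2)$ and $d=\delta(\{A,B\})$. Monotonicity and multiplicativity give $F(\GHZ^U_r)=r^{\delta(U)}$. The function $\delta$ is nonnegative and nondecreasing, and $\delta([k])=1$. We call $F$ \emph{saturated} if $d=1$.

The first step is to broadcast a label known to $A$ and $B$. This consumes a GHZ state, but returns a maximally entangled pair of comparable size. A three-party separation step of this kind is used in \cite{OAI}. Obtaining a large inner product as a by-product is an older idea, for which see \cite{AL}.

\begin{thm}\label{thm:broadcast}
Let $A,B\in U\subseteq[k]$, and let $\psi_1,\ldots,\psi_m$ be $k$-party tensors in a common space. Then
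\begin{equation}
\GHZ^U_{km}\otimes\sum_{s=1}^m\ket{s}_A\ket{s}_B\otimes\psi_s\ \degto\ I_m\otimes\sum_{s=1}^m\ket{s\ldots s}_U\otimes\psi_s .
\end{equation}
\end{thm}
\begin{proof}
Let $U_0=U\setminus\{A,B\}$, and let $\ell_1,\ldots,\ell_m$ be the Lagrange polynomials for the nodes $1,\ldots,m$. For $0\le a,b<m$ and $s,s_j\in[m]$, consider
\begin{equation}\label{eq:res}
\Res_{y=s}\ (y-s)^{-a-1}\,(y-s)^b\prod_{j\in U_0}\ell_{s_j}(y).
\end{equation}
This vanishes for $a<b$. For $a=b$ it is $1$ if all $s_j$ equal $s$, and $0$ otherwise.

There is no other finite pole, so \eqref{eq:res} is the coefficient of $y^{-1}$ in the expansion at infinity. The polynomial factors have total degree less than $N=km$. We may therefore replace $(y-s)^{-a-1}$ by the part $g_{s,a}(y)$ of its expansion that involves $y^{-1},\ldots,y^{-N}$. After multiplication by $y$, all exponents lie strictly between $-N$ and $N$. Hence \eqref{eq:res} equals
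\begin{equation}
\frac1N\sum_{\zeta^N=1}\zeta\,g_{s,a}(\zeta)\,(\zeta-s)^b\prod_{j\in U_0}\ell_{s_j}(\zeta).
\end{equation}
Label the levels of $\GHZ^U_N$ by the $N$th roots of unity, and apply the local maps
\begin{equation}
\begin{split}
A&:\ \ket{\zeta}\ket{s}\mapsto \textstyle\frac1N\sum_a\epsilon^{a}\zeta g_{s,a}(\zeta)\ket{a}\ket{s},\\
B&:\ \ket{\zeta}\ket{s}\mapsto \textstyle\sum_b\epsilon^{-b}(\zeta-s)^b\ket{b}\ket{s},\\
j\in U_0&:\ \ket{\zeta}\mapsto \textstyle\sum_{s_j}\ell_{s_j}(\zeta)\ket{s_j}.
\end{split}
\end{equation}
Each term receives the coefficient \eqref{eq:res} times $\epsilon^{a-b}$, which proves the claim.
\end{proof}

Let $U'$ be a second set containing $A$ and $B$. Applying the theorem to $\GHZ^{U'}_m$ and letting $m\to\infty$, we find that every spectral point satisfies
\begin{equation}\label{eq:union}
\delta(U\cup U')+d\le\delta(U)+\delta(U').
\end{equation}

From now until the end of the proof of Theorem~\ref{thm:face}, $F$ is saturated. We regard a tensor as a matrix whose rows belong to $A$, whose columns belong to $B$, and whose entries are tensors shared by $W$. Row and column operations, including deletions, are SLOCC transformations. We claim that
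\begin{equation}\label{eq:block}
F\begin{pmatrix}P&0\\0&Q\end{pmatrix}=F(P)+F(Q),\qquad
F\begin{pmatrix}P&X\\0&Q\end{pmatrix}\ge F(P)+F(Q).
\end{equation}
The first matrix is not a direct sum of tensors, since the parties in $W$ need not know the block. It is a restriction of the direct sum, which gives ``$\le$''. Conversely, Theorem~\ref{thm:broadcast} with $U=[k]$ and $F(I_m)=m$ gives
\[
k\,F(\diag(P_1,\ldots,P_m))\ge\sum_sF(P_s).
\]
Applied to the $2^n$ blocks of $\diag(P,Q)^{\otimes n}$, this reads $k\,F(\diag(P,Q))^n\ge(F(P)+F(Q))^n$, and we let $n\to\infty$. The second relation in \eqref{eq:block} follows by degenerating $X$ to zero. It extends to any number of blocks, in upper or lower triangular form.

Thus $F$ behaves like a Sylvester rank function \cite{Malcolmson}. In particular it is submodular as a function of the set of rows. To see this, note that row and column operations turn
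\[
\begin{pmatrix}P&0\\X&0\\0&Q\\0&X\end{pmatrix}\quad\text{into}\quad\begin{pmatrix}P&P\\X&0\\0&Q\\0&X\end{pmatrix},
\]
so that, with semicolons denoting stacked rows, \eqref{eq:block} gives
\begin{equation}\label{eq:submod}
F(P;X)+F(Q;X)\ge F(P;Q;X)+F(X).
\end{equation}

Next we allow local maps to depend on commuting operators instead of numbers. Let $P(z)=\sum_\alpha P_\alpha z^\alpha$ be a matrix as above that is polynomial in $z\in\mathbb C^p$. For commuting operators $Z=(Z_1,\ldots,Z_p)$ on a finite-dimensional space $Y$, put $P(Z)=\sum_\alpha P_\alpha\otimes Z^\alpha$. Here the row index of $Z^\alpha$ is given to $A$ and its column index to $B$.

\begin{thm}\label{thm:nilpotent}
Let $F$ be saturated, and let $P(z)=\big(\bigotimes_{j\in W}M_j(z)\big)\psi$, where the local maps $M_j(z)$ are polynomial in $z$ and injective at $z=0$. If $Z_1,\ldots,Z_p$ are commuting operators on $Y$ with $Z_i^2=0$, then
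\begin{equation}
F(P(Z))\le F(\psi)\dim Y.
\end{equation}
\end{thm}
\begin{proof}
The space $Y$ is a module over $\mathcal R=\mathbb C[z]/(z_1^2,\ldots,z_p^2)$. For any finite-dimensional module, let $f(Y)=F(P(Z))$. A submodule $Y'$ puts $P(Z)$ in block triangular form, so $f(Y)\ge f(Y')+f(Y/Y')$ by \eqref{eq:block}. Every composition factor is the trivial module, whose value is $F(P(0))=F(\psi)$. Therefore
\begin{equation}\label{eq:lower}
f(Y)\ge F(\psi)\dim Y\qquad\text{for every module }Y.
\end{equation}

The regular module $\mathcal R$ is $(\mathbb C^2)^{\otimes p}$, where $z_i$ acts on the $i$th factor as the value at $\epsilon=0$ of $\left(\begin{smallmatrix}0&\epsilon^2\\1&0\end{smallmatrix}\right)$. This matrix has eigenvalues $\pm\epsilon$ and eigenvectors $(\pm\epsilon,1)$. Substituting it into $P$ therefore gives, up to a change of basis that is a Laurent polynomial in $\epsilon$, the block diagonal matrix with blocks $P(z)$, $z\in\{\pm\epsilon\}^p$. The latter is obtained from $\GHZ_{2^p}\otimes\psi$ by local maps polynomial in $\epsilon$. Hence $f(\mathcal R)\le F(\psi)\dim\mathcal R$.

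Finally, write $Y=\mathcal R^s/Y'$. By \eqref{eq:lower} for $Y'$,
\[
f(Y)\le s f(\mathcal R)-f(Y')\le F(\psi)(s\dim\mathcal R-\dim Y')=F(\psi)\dim Y.\qedhere
\]
\end{proof}

The operators that we substitute come from the target $\phi\in\bigotimes_{j\in[k]}V_j$. They form its apolar module, the construction behind the upper bounds on cactus rank in \cite{BR}. For $S\subseteq W$, let
\[
Y_S\subseteq V_A\otimes\bigotimes_{j\in W\setminus S}V_j
\]
be the span of the contractions of $\phi$ with linear functionals on the spaces of $S\cup\{B\}$. Then $\dim Y_S=r_S(\phi)$. Let $Y=\bigoplus_SY_S$.

For $j\in W$, choose a basis $(e_{j,a})_a$ of $V_j$. Let $Z_{j,a}$ map $Y_S$ to $Y_{S\cup\{j\}}$ by contraction with the $a$th dual basis vector if $j\notin S$, and let it vanish on $Y_S$ if $j\in S$. These operators commute and have square zero. Write $z_j=\sum_az_{j,a}e_{j,a}$ for a variable vector in $V_j$. Substituting $Z$ into $\bigotimes_{j\in W}z_j$ gives a matrix with a single nonzero block. This block lies in row $Y_W$ and column $Y_\emptyset$, and it is SLOCC equivalent to $\phi$.

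We first compare $\phi$ with states in which $A$ knows everything. Let $G$ be a finite abelian group with subgroups $G_j$, $j\in W$. The associated \emph{coset state} is the single column
\begin{equation}
\Lambda=\sum_{g\in G}\ket{g}_A\otimes\bigotimes_{j\in W}\ket{g+G_j}_j .
\end{equation}
With $G_S=\bigcap_{j\in S}G_j$ and $G_\emptyset=G$, we have $r_S(\Lambda)=|G:G_S|$. Tensor products of coset states are coset states.

\begin{thm}\label{thm:coset}
If $F$ is saturated, then for every nonzero tensor $\phi$ and every coset state $\Lambda$,
\begin{equation}\label{eq:coset}
F(\phi)\le F(\Lambda)\sum_{S\subseteq W}\frac{r_S(\phi)}{r_S(\Lambda)} .
\end{equation}
\end{thm}
\begin{proof}
Enlarge the space of each party $j\in W$ by the direct summand $V_j$. Let $M_j(z)$ send $\ket{G_j}$ to $\ket{G_j}+z_j$ and fix the other cosets, and let $P(z)=(\bigotimes_jM_j(z))\Lambda$. Theorem~\ref{thm:nilpotent} gives
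\begin{equation}\label{eq:up}
F(P(Z))\le F(\Lambda)\sum_Sr_S(\phi).
\end{equation}

The matrix $P(Z)$ has block rows $(g,S)$ and block columns $S'$, where $g\in G$ and $S,S'\subseteq W$. The variable $z_j$ occurs in row $g$ only if $g\in G_j$. So the block in position $((g,S),S')$ vanishes unless
\begin{equation}\label{eq:support}
S'\subseteq S\quad\text{and}\quad g\in G_{S\setminus S'}.
\end{equation}
For $S'=S$ the block is the $g$th entry of $\Lambda$ times the identity of $Y_S$. The block in position $((0,W),\emptyset)$ is equivalent to $\phi$.

Keep only the row $(0,W)$ and the rows $(g,S)$ with $g\notin G_S$. By \eqref{eq:support}, the latter vanish in column $\emptyset$, and they form a block triangular matrix when the sets $S$ are ordered by size. Write $\Lambda[C]$ for the rows of $\Lambda$ indexed by $C\subseteq G$. Then \eqref{eq:block} gives
\[
F(P(Z))\ge F(\phi)+\sum_Sr_S(\phi)\,F(\Lambda[G\setminus G_S]).
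\]
Together with \eqref{eq:up}, this yields
\[
F(\phi)\le\sum_Sr_S(\phi)\,\Delta_S,\qquad\text{where }\Delta_S=F(\Lambda)-F(\Lambda[G\setminus G_S]).
\]

Translations by $G$ are local symmetries of $\Lambda$. Hence deleting the rows of any one coset of $G_S$ lowers $F$ by exactly $\Delta_S$. If the cosets are deleted one after another, each step lowers $F$ by at least $\Delta_S$, by \eqref{eq:submod}. Thus $|G:G_S|\,\Delta_S\le F(\Lambda)$, which proves \eqref{eq:coset}.
\end{proof}

We can now describe the saturated points.

\begin{thm}\label{thm:face}
For every saturated spectral point $F$ there is a probability distribution $\mu$ on the subsets of $W$ such that
\begin{equation}\label{eq:face}
\log F(\phi)\le\sum_{S\subseteq W}\mu_S\log r_S(\phi)
\end{equation}
for every nonzero tensor $\phi$, with equality if $\phi=\GHZ^K$ for a hypergraph $K$.
\end{thm}
\begin{proof}
Apply \eqref{eq:coset} to $\phi^{\otimes n}$ and $\Lambda^{\otimes n}$, and let $n\to\infty$. This gives
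\begin{equation}\label{eq:max}
\log F(\phi)-\log F(\Lambda)\le\max_S\big(\log r_S(\phi)-\log r_S(\Lambda)\big).
\end{equation}
Consider finitely many vectors, each of one of the forms
\[
\big(\log r_S(\phi)-\log F(\phi)\big)_S\qquad\text{or}\qquad\big(\log F(\Lambda)-\log r_S(\Lambda)\big)_S .
\]
By \eqref{eq:max} applied to tensor products, every combination of them with nonnegative integer coefficients has a nonnegative coordinate. By scaling and continuity, so does every convex combination. The minimax theorem gives a distribution $\mu$ whose inner product with each of these vectors is nonnegative. Since the simplex is compact, one $\mu$ works for all $\phi$ and all $\Lambda$. Thus \eqref{eq:face} holds, with equality for coset states.

Let $S$ be random with distribution $\mu$, and let $\pi(U)$ be the probability that $U$ meets both sides of the cut $S$. We know that $\delta(U)\le\pi(U)$. By multiplicativity it remains to prove the reverse inequality for $|U|\ge2$. Put $J=U\cap W$. There are four cases.

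\emph{1. $A,B\in U$.} Then $\delta(U)\ge d=1=\pi(U)$.

\emph{2. $U=J\cup\{A\}$.} Then $\GHZ^U_2$ is a coset state with $G=\mathbb Z_2$, so $\delta(U)=\pi(U)$. In particular $\delta(\{A,j\})=\Pr[j\in S]$.

\emph{3. $U=J\cup\{B\}$.} In the Hadamard basis, $\GHZ^U_2$ is $\sum_{x\in\mathbb Z_2^J}\ket{\sum_jx_j}_B\bigotimes_j\ket{x_j}_j$. Give each $j\in J$ an EPR pair with $A$. If $j$ projects onto the subspace where its two bits agree, we obtain
\[
\sum_{x\in\mathbb Z_2^J}\ket{x}_A\ket{\textstyle\sum_jx_j}_B\bigotimes_{j\in J}\ket{x_j}_j .
\]
This matrix is block diagonal, with one block for each parity of $x$. Both blocks are equivalent to the coset state $\Lambda$ of the group $G$ of even vectors, with $G_j=\{x\in G:x_j=0\}$ for $j\in J$ and $G_j=G$ otherwise. Here $\log r_S(\Lambda)$ is $|J|-1$ if $J\subseteq S$, and $|S\cap J|$ otherwise. By \eqref{eq:block} and equality for coset states,
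\[
\delta(U)+\sum_{j\in J}\Pr[j\in S]\ \ge\ 1+\log F(\Lambda)\ =\ 1+\sum_{j\in J}\Pr[j\in S]-\Pr[J\subseteq S].
\]
Hence $\delta(U)\ge1-\Pr[J\subseteq S]=\pi(U)$.

\emph{4. $U=J$.} Let $\phi=\GHZ_m^{J\cup\{A\}}\otimes\GHZ_m^{J\cup\{B\}}$, and form $Y$ and $Z$ with $J$ in place of $W$. Then $\dim Y_\emptyset=\dim Y_J=m$ and $\dim Y\le2^km^2$. Apply Theorem~\ref{thm:nilpotent} to the $1\times1$ matrix $\psi=\GHZ^J_{m+1}$. For $j\in J$, the map $M_j(z)$ sends $\ket{m+1}$ to $\ket{m+1}+z_j$ and fixes the other levels. The remaining maps are identities.

If each party in $J$ then discards the level $\ket{m+1}$, the matrix $P(z)$ becomes $\GHZ^J_m+\bigotimes_{j\in J}z_j$. Substitute $Z$, and delete the block row $Y_\emptyset$ and the block column $Y_J$. What remains is block diagonal. One block is equivalent to $\phi$, and the others are $\dim Y-2m$ copies of $\GHZ^J_m$. Therefore
\[
F(\phi)+(\dim Y-2m)\,m^{\delta(J)}\le(m+1)^{\delta(J)}\dim Y .
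\]
Since $0\le\delta(J)\le1$, we have $(m+1)^{\delta(J)}-m^{\delta(J)}\le m^{\delta(J)-1}$. It follows that $F(\phi)\le(2+2^k)\,m^{1+\delta(J)}$. Letting $m\to\infty$ and using cases 2 and 3, we get
\[
\delta(J)\ge\pi(J\cup\{A\})+\pi(J\cup\{B\})-1=\pi(J).
\]
The last equality holds because every cut splits at least one of $J\cup\{A\}$ and $J\cup\{B\}$, and it splits both exactly when it splits $J$.
\end{proof}

It remains to show that only saturated points matter when $t$ is large.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\gamma$ be the right hand side of \eqref{eq:main}, and let $\gamma'<\gamma$ be rational. On the compact set of all spectral points, define the continuous functions
\[
u(F)=\log F(\GHZ^H)-\lambda d,\qquad v(F)=\log F(\GHZ^K)-\log F(\phi)-\gamma'd,
\]
where $d=\log F(\EPR_{AB})$.

By Menger's theorem for hypergraphs, $H$ contains $\lambda$ edge-disjoint paths from $A$ to $B$. As $H$ is connected, we can attach the remaining nonempty edges to these paths one at a time. This gives $\lambda$ edge-disjoint connected subhypergraphs whose vertex sets $U_1,\ldots,U_\lambda$ all contain $A$ and $B$ and together cover $[k]$. Two GHZ states with a common party can be fused by projecting onto equal labels, so the $i$th subhypergraph yields $\GHZ^{U_i}_2$. Repeated use of \eqref{eq:union} gives
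\[
\log F(\GHZ^H)\ge\sum_{i=1}^\lambda\delta(U_i)\ge1+(\lambda-1)d .
\]
Thus $u(F)\ge1-d\ge0$.

Suppose that $u(F)=0$. Then $F$ is saturated, and the distribution of Theorem~\ref{thm:face} satisfies $\sum_S\mu_Sc_H(S)=\lambda$. So $\mu$ is supported on $\mathcal M$, and
\[
v(F)\ge\sum_S\mu_S\big(c_K(S)-\log r_S(\phi)\big)-\gamma'\ge\gamma-\gamma'>0 .
\]
Consequently $u$ is bounded away from zero on the compact set where $v\le0$. Since $v$ is bounded, $tu+v\ge0$ holds everywhere for all large $t$.

For such $t$, write $t\lambda+\gamma'=p/q$ with positive integers $p,q$. We have shown that $F(\psi_t^{\otimes q})\ge F(\phi^{\otimes q}\otimes\EPR_{AB}^{\otimes p})$ for every spectral point. Now apply \eqref{eq:strassen}. The auxiliary GHZ state there can be made from $o(n)$ further copies of $\psi_t$, because $H$ is connected. Hence $E(\psi_t;\phi)\ge t\lambda+\gamma'$. Letting $\gamma'\to\gamma$ and using the upper bound from Section~\ref{sec:intro} completes the proof.
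\end{proof}

\section{Discussion}

Theorem~\ref{thm:main} gives an improvement over teleportation even when the initial and final states both consist of EPR pairs. Let $H$ be the complete bipartite graph $K_{2,3}$, familiar from multicommodity flows \cite{OS}, with $A$ and $B$ the vertices of degree three. Let $\phi$ be a triangle on the other three vertices, and let $K$ have no edges. Every cut between $A$ and $B$ has three edges, so
\begin{equation}
E(\psi_t;\phi)=3t-2-o(1).
\end{equation}
Each requested pair joins vertices at distance two. Teleportation along paths therefore requires $2R+6\le6t$, and gives at most $3t-3$ pairs.

For the next example, let $\phi$ and $K$ be given on $[k]$, let $A$ and $B$ be two additional parties, and let $H$ be the single edge containing everyone. Now every bipartition of $[k]$ comes from a minimum cut. The theorem says that
\begin{equation}\label{eq:area}
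r_S(\phi)\le2^{c_K(S)}\ \text{ for all }S\subseteq[k]\qquad\Longleftrightarrow\qquad E(\psi_t;\phi)=t-o(1).
\end{equation}
The left hand side is the obvious necessary condition for representing $\phi$ by a tensor network with entanglement structure $K$, in the sense of \cite{CLVW}. It becomes sufficient, asymptotically and with a vanishing loss, when many GHZ states are converted into EPR pairs at the same time.

This limits lower bound methods for tensor networks. Suppose that the rank conditions in \eqref{eq:area} hold, and let $\eta>0$. For large $n$, every linear map $L$ from the space of $\phi^{\otimes n}$ to matrices of any size satisfies
\begin{equation}\label{eq:barrier}
\rank L(\phi^{\otimes n})\le2^{\eta n}\max\big\{\rank L(X):(\GHZ^K)^{\otimes n}\slto X\big\}.
\end{equation}
To see this, take $t$ large in \eqref{eq:area}, and make the $o(n)$ extra copies of $\GHZ^K$ from $o(n)$ GHZ states. Expanding the GHZ state gives $\phi^{\otimes n}\otimes I_N=\sum_{s=1}^mX_s\otimes a_s\otimes b_s$, where $m\le2^{\eta n}N$ and each $X_s$ is a restriction of $(\GHZ^K)^{\otimes n}$. Now apply $L$ and compare matrix ranks. Barriers of this type were known for tensor rank \cite{EGOW,Galazka}, and \eqref{eq:barrier} is an asymptotic counterpart for every hypergraph.

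There is also a consequence for the asymptotic rank $\widetilde R$, which is the maximum of the spectral points \cite{Strassen}. Let $r(\phi)$ be the largest bipartite rank of a nonzero tensor $\phi$, and place $I_N$ on two additional parties. Then $\widetilde R(\phi\otimes I_N)/N=\max_FF(\phi)N^{d-1}$, which by compactness tends to the maximum of $F(\phi)$ over saturated points. Theorem~\ref{thm:face} and the bipartite rank bound give
\begin{equation}
\lim_{N\to\infty}\frac{\widetilde R(\phi\otimes I_N)}{N}=r(\phi).
\end{equation}
Moreover, $\widetilde R(\phi\otimes I_2)=2\widetilde R(\phi)$ if and only if $\widetilde R(\phi)=r(\phi)$. Indeed, the first equality forces a saturated point to attain $\widetilde R(\phi)$, and the converse is the bipartite rank bound. So any tensor whose asymptotic rank exceeds its bipartite ranks is a counterexample to the multiplicativity of asymptotic rank on disjoint sets of parties.

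Finally, the two formulas of \cite{VC} behave differently under an additional demand. Suppose that GHZ states of all parties are to be distilled in place of EPR pairs, and let $H$ be a single edge. Every spectral point has the value $2$ on $\GHZ_2$. By \eqref{eq:strassen}, a copy of $\phi$ then costs exactly $\log\widetilde R(\phi)$ GHZ states, however large $t$ is. The analogue of Theorem~\ref{thm:main} for the triangle would thus give $\omega=2$, and for the pentagon it contradicts the value stated in \cite{Anand}. None of our proofs depends on that value.

Our use of compactness gives no rate of convergence in \eqref{eq:main}, and we do not determine $E(\psi_t;\phi)$ for finite $t$. We also leave open whether, for $k\ge4$, a saturated point is determined on all tensors by its distribution $\mu$.

\end{document}
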